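# Tail Decay Forces Pivot Steps – A Lower Bound for Every Simplex Variant in the Rotation-Symmetry Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

We bound from below the average number $E_{m,n}[s]$ of Phase II pivot steps for linear programs

$$\text{maximize } v^Tx \text{ subject to } a_1^Tx\le 1,\dots,a_m^Tx\le 1,$$

whose data are independent, identically distributed and rotation invariant in $\mathbb R^n\setminus\{0\}$, $n\ge3$. The pivot rule is arbitrary. So is the starting vertex, provided that it is chosen independently of $v$.

Let $m>400n$. Suppose that the marginal tail of the distribution, beyond the point where it equals $200n/m$, decays (up to a factor $e$) at least like a power with exponent $\gamma\ge10^6$. We prove

$$E_{m,n}[s]\ \ge\ 10^{-4}\,n\sqrt\gamma .$$

Now let $m\ge Cn$ with a large absolute constant $C$. For every log-concave distribution of the model, including the Gaussian, we obtain the lower bound $const.\,n\sqrt{\ln(m/n)}$. For the densities proportional to $(1-\|a\|^2)^z$ studied by Borgwardt and Huhn, we obtain

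$$E_{m,n}[s]\ \ge\ const.\ m^{1/N}\,n\,\sqrt{\min\{N,\ln(m/n)\}},\qquad N=n+1+2z .$$

In this range the dependence on $m$ and $z$ is sharp: from a suitable random start, the shadow-vertex algorithm exceeds the last bound on average by a factor of at most $const.\sqrt n$.

**Keywords** Linear Programming, Average-Case Complexity, Random Polytopes

**AMS Classification** 90C05, 68Q25, 60D05

## 1 The Problem and its Background

### 1.1 Notation

Consider the problem of maximizing $v^Tx$ over

$$X:=\{x\in\mathbb R^n\mid a_1^Tx\le1,\dots,a_m^Tx\le1\},\qquad m\ge n\ge2 .$$

In the Rotation-Symmetry Model (RSM), $a_1,\dots,a_m,v$ are independent copies of a rotation invariant random vector $a\neq0$. Almost surely the problem is nondegenerate, and we assume this throughout. Thus exactly $n$ constraints are active at a vertex, and $n-1$ of them stay active along an incident edge.

Phase I supplies a vertex $x_0$. It may use $a_1,\dots,a_m$ and independent random choices, but not $v$. Phase II follows improving edges through vertices $x_0,\dots,x_s$, until $x_s$ is optimal or reveals unboundedness. A *variant* is any rule for choosing these edges.

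We write $\Omega_n$ for the unit ball and $\omega_n$ for the unit sphere. The *$z$-distribution*, $z>-1$, has a density proportional to $(1-\|a\|^2)^z$ on $\Omega_n$. The value $z=-1$ stands for the uniform distribution on $\omega_n$. For this family we put $N:=n+1+2z$.

A general RSM distribution will enter only through the tail of its first coordinate,

$$T(h):=P(a^1\ge h).$$

This function is continuous, and $T(0)=\frac12$. For $m>400n$ we define $p_0$ and $h_0>0$ by

$$T(h_0)=p_0:=200\,n/m .$$

We call $\gamma>0$ a *tail exponent* (for the given $m$ and $n$) if

$$T(h)\ \le\ e\,p_0\,(h_0/h)^\gamma\qquad\text{for all }h\ge h_0. \tag{1}$$

The letters $c,C$ denote positive absolute constants.

### 1.2 Complexity of Simplex Variants

The average behaviour of the shadow-vertex algorithm (SVA) is well understood. Borgwardt [6] proved the upper bound $Cm^{1/(n-1)}n^2$ for all RSM distributions. As $m\to\infty$, this order is attained on the sphere, while the order for Gaussian data is $n^{3/2}\sqrt{\ln m}$, see [5].

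Borgwardt and Huhn [7] investigated how much another variant could save. For the $z$-distributions, $n\ge3$ and each $\rho\ge2$, they showed that every variant satisfies

$$E_{m,n}[s+1]\ \ge\ c\;m^{\frac1N-\frac{n-2}{\rho N^2}}\,(N+1)^{-\frac{n-1}{2\rho N}}\,(n+\rho)^{-\frac1N+\frac{N+n-2}{\rho N^2}} . \tag{2}$$

The right side is at most $cm^{1/N}$. They suspected that on the sphere a further factor $n^{1/2}$ or $n$ might be possible.

The strongest later result known to us is due to Bonnet, Dadush, Grupel, Huiberts and Livshyts [4]. They take a Poisson number of points on $\omega_n$, with mean $m\ge2^{\Omega(n)}$, and show that with high probability $X$ has diameter at least $cnm^{1/(n-1)}$. Bach and Huiberts [1] obtain a diameter of at least $c\,n^{1/2}\sigma^{-1/2}\ln(4/\sigma)^{-1/4}$ for certain instances with $\lfloor(4/\sigma)^n\rfloor$ constraints, perturbed by Gaussian noise of size $\sigma$. Both results concern special distributions and exponentially many constraints.

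We prove one bound for all RSM distributions that have a tail exponent $\gamma\ge10^6$. Every variant then needs at least $10^{-4}n\sqrt\gamma$ steps on average (Theorem 1). For $n\ge3$ and $m\ge Cn$ this has the following consequences (Theorem 2).

- For the $z$-distributions,
$$E_{m,n}[s]\ \ge\ c\,m^{1/N}\,n\,\sqrt{\min\{N,\ln(m/n)\}}. \tag{3}$$
This removes the loss in the exponent of $m$ in (2) and gains at least a factor of order $n$. For the distribution and the range of $m$ treated in [4], it gains a factor of order $\sqrt n$.
- For every log-concave RSM distribution, $E_{m,n}[s]\ge cn\sqrt{\ln(m/n)}$. Hence no variant needs only $O(n)$ steps once $m/n\to\infty$, however slowly. We know of no earlier superlinear bound for all variants in this model with $m$ polynomial in $n$.

Theorem 2 also covers arbitrary distributions with bounded support when $m$ is large. Theorem 3 shows that (3) can be improved by at most a factor $C\sqrt n$, uniformly in $m\ge Cn$ and $z$.

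The proof rests on the following picture. A path that makes fewer than $n/2$ pivots stays in a face with at least $n/2$ active constraints. Such faces tend to lie in a spherical shell of relative width about $1/\gamma$, even when the facets of $X$ do not. A convex set inside this shell has angular diameter $O(\gamma^{-1/2})$. Exceptional faces exist, and the main task is to show that no path can use many of them.

Several ingredients are borrowed.

- Measuring progress by angles at the origin comes from [7].
- Gaining a factor $n$ from shared constraints, and a union bound over discretized curves, come from [4]. Both [4] and [1] derive long paths from the roundness of the whole polytope.
- Section 2.2 adapts the embedding of dyadic trees used in percolation theory, see Ráth [12].
- The first estimate in Section 3.1 uses the sampling argument of Clarkson and Shor [9]. For a single convex program, sharp estimates of this kind are in [8].
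- The doubling of discs in the second estimate is in the spirit of Macbeath regions [2].

The classical facts on convex bodies that we use can be found in [13].

## 2 Geometrical Preparations

Up to the end of Section 3.2 we assume that $m>400n$ and that $\gamma\ge10^6$ is a tail exponent. We put

$$\theta:=\gamma^{-1/2}\le10^{-3}.$$

### 2.1 Comparing Directions

A common scaling of the $a_i$ changes neither the graph of $X$ nor any angle. So we may assume $h_0=1$. Then $p(x):=P(a^Tx\ge1)$ satisfies

$$p(x)=p_0\ \text{ for }\|x\|=1,\qquad p(x)\le e\,p_0\|x\|^\gamma\ \text{ for }\|x\|\le1. \tag{4}$$

For $x,y\ne0$ let $\hat x:=x/\|x\|$ and $d(x,y):=\|\hat x-\hat y\|$. This distance obeys the triangle inequality, and $d=1$ corresponds to the angle $\pi/3$.

Suppose that $\|x\|,\|y\|\le r$, and let $w:=r(\hat x+\hat y)/2$. Then

$$\|w\|=r\sqrt{1-d(x,y)^2/4},\qquad\text{and}\qquad a^Tx\ge1,\ a^Ty\ge1\ \Longrightarrow\ a^Tw\ge1. \tag{5}$$

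We call a sequence $y_1,\dots,y_k$ *spread* if

$$d(y_i,y_j)\ge42\,\theta\sqrt{|i-j|}\qquad\text{for all }i,j .$$

A sequence of sets is spread if every choice of one point from each set gives a spread sequence. Subsequences inherit this property. Since $42^2/8>220$, (4) and (5) show that a spread sequence with all $\|y_j\|\le r\le1$ satisfies

$$P(a^Ty_i\ge1,\ a^Ty_j\ge1)\ \le\ e\,p_0\,r^\gamma\,e^{-220|i-j|}\qquad\text{for all }i,j. \tag{6}$$

For $u\in\omega_n$ we use the tangent discs

$$D(u,t):=\{u+\xi\mid \xi\perp u,\ \|\xi\|\le t\}.$$

In particular, $D(u,\infty)$ is the tangent hyperplane. The following facts are elementary.

**Remark 1**

1. *Every $y\in D(u,t)$ satisfies $d(y,u)\le t$.*
2. *If $d(q,u)\le\theta$, then $(1-\theta^2/2)\|q\|\le u^Tq\le\|q\|$ and $q/(u^Tq)\in D(u,2\theta)$.*
3. *Let an $\varepsilon$-net be a maximal subset of $\omega_n$ with mutual distances at least $\varepsilon$. Every unit vector is within $\varepsilon$ of the net. By comparison of volumes, a ball of radius $t$ contains at most $(1+2t/\varepsilon)^n$ net points.*

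We fix a $\theta$-net $\mathcal U$.

### 2.2 Dissecting a Path

Consider an edge path of $X$ whose end vertices have distance $d\ge1$. We regard it as a continuous curve, which avoids the origin. An *arc* is its restriction to a parameter interval. Our aim is to select many arcs whose positions are spread and can be described in few ways.

Let $H$ be the largest integer with $200\cdot2^H\theta\le1$, and let $J:=2^H$. Then

$$J\ge4\qquad\text{and}\qquad J>\sqrt\gamma/400 .$$

Define $r_0:=42\theta$ and $r_l:=2r_{l-1}+52\cdot2^{l/2}\theta$. For $l\le H$,

$$r_l\le2^l\theta\Big(42+\frac{52}{\sqrt2-1}\Big)\le200\cdot2^l\theta\le1 .$$

An *$l$-arc* is an arc whose endpoints have distance $r_l$ and which stays within distance $r_l$ of one of them, called its anchor. Its *cone* consists of all $x\ne0$ within distance $r_l$ of the anchor. This cone is convex, because $r_l\le1$.

The path begins with an $H$-arc, obtained by stopping when the distance from the start first reaches $r_H$. In the same way, an $l$-arc with $l\ge1$ contains two $(l-1)$-arcs, one running inwards from each endpoint. The cones of these two arcs have distance at least

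$$r_l-2r_{l-1}=52\cdot2^{l/2}\theta .$$

After $H$ rounds we have $J$ disjoint $0$-arcs, which we number along the path.

For $i<j$, let $l=l(i,j)$ be the level of the smallest arc in this construction that contains both the $i$-th and the $j$-th $0$-arc. It depends only on $i$ and $j$, and $j-i<2^l$.

In Section 2.3 we shall attach to the $j$-th $0$-arc a *mark* $q_j\neq0$, which is a nonnegative combination of its endpoints. By convexity, $q_j$ lies in the cone of every arc of the construction that contains this $0$-arc. Choose $u_j\in\mathcal U$ with $d(q_j,u_j)\le\theta$. Then

$$52\cdot2^{l/2}\theta-2\theta\ \le\ d(u_i,u_j)\ \le\ 2r_l+2\theta\qquad\text{for } i<j,\ l=l(i,j). \tag{7}$$

We call any sequence in $\mathcal U^J$ that satisfies (7) *admissible*. This notion does not involve the random data. By Remark 1 and the inequality $52\cdot2^{l/2}-10\ge42\sqrt{j-i}$,

$$\text{the discs }D(u_1,4\theta),\dots,D(u_J,4\theta)\text{ of an admissible sequence are spread.} \tag{8}$$

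We now count the admissible sequences. There are at most $(1+2/\theta)^n\le(1000\cdot2^H)^n$ choices for $u_1$. Given $u_j$, there are at most $(800\cdot2^l+5)^n\le(1000\cdot2^l)^n$ choices for $u_{j+1}$, where $l=l(j,j+1)$. Each value $l\in\{1,\dots,H\}$ occurs for $2^{H-l}$ indices $j$, and $H+\sum_{l=1}^Hl\,2^{H-l}=2J-2$. Hence

$$\#\{\text{admissible sequences}\}\ \le\ 4000^{\,nJ}. \tag{9}$$

### 2.3 Recognizing a Short Path

Suppose now that the path has fewer than $n\sqrt\gamma/2400$ edges, and hence fewer than $nJ/6$. Call a $0$-arc *cheap* if it passes fewer than $\lfloor n/2\rfloor$ vertices in the interior of its parameter interval. As $\lfloor n/2\rfloor\ge n/3$, at least $J/2$ of the $0$-arcs are cheap.

A cheap arc lies on at most $\lfloor n/2\rfloor$ consecutive edges. So at least $n/2$ constraints are active on all of it. We put

$$\nu(y):=\#\{i\mid a_i^Ty\ge1\},\qquad R_+:=1+\theta^2,\qquad R_-:=R_+\sqrt{1-441\theta^2},$$

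and define two events for each $u\in\omega_n$:

$$\begin{aligned}\mathrm{Out}(u):&\quad X\text{ meets }D(u,2\theta),\\ \mathrm{In}(u):&\quad\text{some }w\in R_-D(u,2\theta)\text{ has }\nu(w)\ge n/2 .\end{aligned}$$

An arc that is not cheap is marked by either endpoint. If the $j$-th arc is cheap and has endpoints $x,y$, we distinguish two cases.

*Case 1: One endpoint has norm at least $R_+$.* We take it as $q_j$. Then $u_j^Tq_j\ge R_+(1-\theta^2/2)\ge1$. As $X$ is convex and contains the origin, it contains $q_j/(u_j^Tq_j)$. So $\mathrm{Out}(u_j)$ holds.

*Case 2: Both endpoints have norm less than $R_+$.* We take $q_j:=R_+(\hat x+\hat y)/2$. By (5), $\|q_j\|=R_-$ and $\nu(q_j)\ge n/2$. The point $w:=R_-q_j/(u_j^Tq_j)$ lies in $R_-D(u_j,2\theta)$ and equals $q_j$ times a factor of at least $1$. So $\mathrm{In}(u_j)$ holds.

One of the two cases occurs at least $J/4$ times. We record the outcome.

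**Remark 2** *Suppose that a path with fewer than $n\sqrt\gamma/2400$ edges joins two vertices at an angle of at least $\pi/3$. Then some admissible sequence has $J/4$ members that all satisfy $\mathrm{Out}$, or $J/4$ members that all satisfy $\mathrm{In}$.*

## 3 Bounding the average number of steps

### 3.1 Calculation of two probabilities

**Feasible points far from the origin.** Let $D_1,\dots,D_k$ be a fixed spread sequence of tangent discs or tangent hyperplanes. Let $\mathcal E$ be the event that $X$ meets all of them.

For $S\subset\{1,\dots,m\}$, let $X_S$ be the polyhedron defined by the constraints in $S$. Let $y_j(S)$ be the unique shortest vector of $X_S\cap D_j$, if this set is nonempty.

Assume $\mathcal E$, and write $y_j^*:=y_j(\{1,\dots,m\})$. The convex set $\{x\in D_j\mid\|x\|<\|y_j^*\|\}$ misses $X$. By Helly's theorem in dimension $n-1$, it already misses $X_{B_j}$ for some set $B_j$ of at most $n$ indices. Consequently $y_j(S)=y_j^*$ whenever $S\supset B_j$.

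Now choose $S$ at random, including each index independently with probability $\frac12$. Let $\mathcal F$ be the event that all $y_j(S)$ exist and belong to $X$. Since $B_1\cup\dots\cup B_k$ has at most $nk$ elements,

$$P(\mathcal F)\ge2^{-nk}P(\mathcal E).$$

For an upper bound on $P(\mathcal F)$, condition on $S$ and on the $a_i$ with $i\in S$. Suppose that the points $y_j=y_j(S)$ exist. They have norm at least $1$, so a further constraint $a$ cuts off $y_j$ whenever $a^T\hat y_j>1$. By (4), (6) and Bonferroni's inequality, it cuts off at least one of them with probability at least

$$kp_0-\sum_{i<j}e\,p_0\,e^{-220(j-i)}\ \ge\ \frac{kp_0}2 .$$

Therefore

$$P(\mathcal F)\le E\big[(1-kp_0/2)^{m-\#S}\big]=(1-kp_0/4)^m\le e^{-50nk}.$$

Together the two estimates give

$$P(X\text{ meets each of }D_1,\dots,D_k)\ \le\ e^{-48nk}. \tag{10}$$

**Many constraints close to the origin.** Fix $u_1,\dots,u_k$ such that the discs $D(u_j,4\theta)$ are spread. Draw $y_j$ uniformly from $R_-D(u_j,4\theta)$, independently of each other and of the data.

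First fix data for which $\mathrm{In}(u_j)$ holds, with witness $w$. For $\xi\perp u_j$ with $\|\xi\|\le2\theta R_-$, both points $w\pm\xi$ lie in $R_-D(u_j,4\theta)$, and

$$\nu(w+\xi)+\nu(w-\xi)\ge\nu(w)\ge n/2 .$$

Thus $\nu\ge n/4$ on at least half of an $(n-1)$-dimensional disc of half the radius. So $\nu(y_j)\ge n/4$ has conditional probability at least $2^{-n}$. It follows that

$$P\big(\mathrm{In}(u_1),\dots,\mathrm{In}(u_k)\big)\ \le\ 2^{nk}\,P\Big(\sum_j\nu(y_j)\ge\frac{nk}4\Big).$$

Next fix the $y_j$ and let the data vary. The $y_j$ are spread and have norm at most $r:=R_-\sqrt{1+16\theta^2}$, where

$$r^\gamma\le e^{1-220.5+8}\le e^{-211}.$$

The sum $\sum_j\nu(y_j)$ is a sum of $m$ independent copies of $Z:=\#\{j\mid a^Ty_j\ge1\}$. If $i$ and $j$ are the first and the last index counted by $Z$, then $Z\le j-i+1$. Hence (6) yields

$$E[e^{200Z}]\ \le\ 1+\sum_{i\le j}e^{200(j-i+1)}\,p_0\,e^{-210-220(j-i)}\ \le\ 1+2e^{-10}kp_0\ \le\ e^{nk/m}.$$

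By Markov's inequality, the sum reaches $nk/4$ with probability at most $e^{-49nk}$. We conclude that

$$P\big(\mathrm{In}(u_1),\dots,\mathrm{In}(u_k)\big)\ \le\ e^{-48nk}. \tag{11}$$

**All paths at once.** By (8), both estimates apply to any $k=J/4$ members of an admissible sequence. In view of (9), a path as in Remark 2 exists with probability at most

$$2\cdot2^J\cdot4000^{\,nJ}e^{-12nJ}\ \le\ e^{-3nJ}\ \le\ e^{-n\sqrt\gamma/200}. \tag{12}$$

### 3.2 Location of the optimal vertex

To apply (12) to Phase II, we must show that $x_0$ and $x_s$ often enclose a large angle. This will follow from two estimates on the shape of $X$.

First take a $0.1$-net, which has at most $21^n$ points. Apply (10) with $k=1$ to the tangent hyperplane at each of them. Except with probability $21^ne^{-48n}\le e^{-44n}$, we have $u^Tx<1$ for all net points $u$ and all $x\in X$. Then $0.995\|x\|<1$ on $X$, so

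$$X\subset1.01\,\Omega_n. \tag{13}$$

Secondly, we bound the volume of $X$ from below. Let $K_0:=0.995\,\Omega_n$ and $K_i:=\{x\in K_{i-1}\mid|a_i^Tx|\le1\}$. These are symmetric convex bodies, and $K_m\subset X$.

Fix $i$, and let $\varphi(t)$ be the fraction of the volume of $K_{i-1}$ on which $|a_i^Tx|>t$. By the Brunn–Minkowski theorem, parallel sections of a symmetric convex body do not grow as they move away from the centre. So $(1-\varphi(t))/t$ is nonincreasing.

If $\varphi(1)\le\frac12$, then $-\ln(1-\varphi(1))\le2\varphi(1)$. Otherwise $\varphi(t_*)=\frac12$ for some $t_*>1$, and $1-\varphi(1)\ge1/(2t_*)$. In both cases

$$\ln\frac{\operatorname{vol}K_{i-1}}{\operatorname{vol}K_i}=-\ln(1-\varphi(1))\ \le\ 2\varphi(1)+2\int_1^\infty\frac{\varphi(t)}t\,dt .$$

As $a_i$ is independent of $K_{i-1}$, (4) gives $E[\varphi(t)]\le2e\,p_0(0.995/t)^\gamma$ for $t\ge1$. Summation over $i$ shows

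$$E\Big[\ln\frac{\operatorname{vol}K_0}{\operatorname{vol}K_m}\Big]\ \le\ 8e\cdot200\,n\cdot0.995^\gamma\ \le\ 10^{-6}n .$$

This nonnegative logarithm exceeds $0.005n$ with probability at most $2\cdot10^{-4}$. Outside that event,

$$\operatorname{vol}X\ \ge\ \operatorname{vol}(0.99\,\Omega_n). \tag{14}$$

With probability at least $0.98$, both (13) and (14) hold and no path as in Remark 2 exists. Fix such $a_1,\dots,a_m$, and fix $x_0$. The direction $\hat v$ is still uniform on $\omega_n$. Since $X$ is bounded, $x_s$ is optimal.

Urysohn's inequality states that a convex body has at least the mean width of the ball of equal volume. By (14), the mean of $\hat v^Tx_s=\max_{x\in X}\hat v^Tx$ is therefore at least $0.99$. By (13) this quantity never exceeds $1.01$. Hence

$$P(\hat v^Tx_s<0.88)\le\frac{0.02}{0.13}<\frac16 .$$

If $\hat v^Tx_s\ge0.88$, the angle between $v$ and $x_s$ is less than $\pi/6$, because $0.88/1.01>\cos(\pi/6)$. The angle between $v$ and $x_0$ is at least $\pi/2$ with probability $\frac12$. So with conditional probability at least $\frac13$, the vertices $x_0$ and $x_s$ enclose an angle of at least $\pi/3$. In that case $s\ge n\sqrt\gamma/2400$. Since $0.98/7200>10^{-4}$, we have established our main result.

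**Theorem 1**
*Let $n\ge2$ and $m>400n$, and consider any RSM distribution with a tail exponent $\gamma\ge10^6$ in the sense of (1).*

1. *With probability at least $1-e^{-n\sqrt\gamma/200}$, every edge path of $X$, monotone or not, between two vertices at an angle of at least $\pi/3$ has at least $n\sqrt\gamma/2400$ edges.*
2. *For every Phase I that is independent of $v$, and for every variant,*
$$E_{m,n}[s]\ \ge\ 10^{-4}\,n\sqrt\gamma .$$

### 3.3 Discussion of the parameter γ

**Bounded support.** If the support lies in $\Omega_n$, then $\gamma:=1/\ln(1/h_0)$ is a tail exponent. Indeed, $e(h_0/h)^\gamma\ge1$ for $h\le1$, and $T(h)=0$ for $h>1$.

**Log-concave densities.** By Prékopa's theorem [11], marginals of log-concave functions are log-concave, and so is $T$. Thus $-\ln(2T)$ is convex and vanishes at $0$. Put $\gamma:=-\ln(2p_0)=\ln\frac m{400n}$. For $h\ge h_0$ we get $-\ln(2T(h))\ge\gamma h/h_0$, that is,

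$$T(h)\le p_0\,e^{-\gamma(h/h_0-1)}\le p_0(h_0/h)^\gamma .$$

So $\ln\frac m{400n}$ is a tail exponent.

**The $z$-distributions.** Let $n\ge3$ and $z\ge-1$, so that $N\ge2$. The marginal density on $[-1,1]$ is

$$g(h)=c_N(1-h^2)^{\frac N2-1},\qquad c_N=\frac{\Gamma(\frac{N+1}2)}{\sqrt\pi\,\Gamma(\frac N2)}\ \ge\ \sqrt{\frac{N-1}{2\pi}}\ \ge\ \frac{\sqrt N}4 .$$

For $0<h<1$ we have $T(h)\le h^{-1}\int_h^1t\,g(t)\,dt=g(h)(1-h^2)/(Nh)$. This says that $-\,d\ln T/d\ln h\ge Nh^2/(1-h^2)$, and the right side increases with $h$. Therefore

$$\gamma:=\frac{Nh_0^2}{1-h_0^2} \tag{15}$$

is a tail exponent. To express it through $m$ we use

$$\frac{(1-h^2)^{N/2}}{4(1+\sqrt N\,h)}\ \le\ T(h)\ \le\ (1-h^2)^{N/2}\qquad(0\le h\le1). \tag{16}$$

For the upper bound, substitute $t^2=h^2+(1-h^2)\tau^2$ in $\int_h^1g(t)\,dt$ and use $\tau\le t$. For the lower bound, note that the left side vanishes at $h=1$. With $y=\sqrt Nh$, its negative derivative is at most

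$$\frac{\sqrt N}4(1-h^2)^{\frac N2-1}\Big(\frac y{1+y}+\frac1{(1+y)^2}\Big)\le g(h).$$

Now put

$$L(m):=N\big((m/n)^{2/N}-1\big),\qquad\kappa:=-\tfrac N2\ln(1-h_0^2),\qquad\delta:=\ln\big(800(1+\sqrt Nh_0)\big).$$

Then $\gamma=N(e^{2\kappa/N}-1)\ge2\kappa\ge Nh_0^2$. Evaluating (16) at $h_0$ gives $\kappa\le\ln(m/n)\le\kappa+\delta$. In particular,

$$\gamma\le L(m)\qquad\text{for all }m>400n. \tag{17}$$

Since $\delta\le\ln(800(1+\sqrt{2\kappa}))$, a sufficiently large absolute constant $C$ ensures that $m\ge Cn$ implies $\kappa\ge10^6$ and $\delta\le\kappa$. Then $\gamma\ge10^6$ as well. Moreover,

$$e^{2\delta/N}\le\big(800(1+\sqrt N)\big)^{2/N}\le800(1+\sqrt2)<1999 .$$

So for $m\ge Cn$,

$$L(m)\ \le\ N\big(e^{2(\kappa+\delta)/N}-1\big)=e^{2\delta/N}\gamma+N\big(e^{2\delta/N}-1\big)\ \le\ 2000\,\gamma .$$

Finally, $\frac12\min\{1,t\}\le1-e^{-t}\le\min\{1,t\}$ for $t\ge0$, and $1\le n^{1/N}\le\sqrt3$. Taking $t=\frac2N\ln(m/n)$, we see that up to absolute constant factors

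$$\sqrt{L(m)}\ \asymp\ m^{1/N}\sqrt{\min\{N,\ln(m/n)\}} . \tag{18}$$

Inserting the three tail exponents into Theorem 1 gives the following bounds.

**Theorem 2**
*There are absolute constants $c,C>0$ such that the following holds for $n\ge3$, $m\ge Cn$, every Phase I that is independent of $v$, and every variant.*

1. *For every $z$-distribution, $z\ge-1$, with $N=n+1+2z$,*
$$E_{m,n}[s]\ \ge\ c\,m^{1/N}\,n\,\sqrt{\min\{N,\ln(m/n)\}} .$$
2. *For every RSM distribution with a log-concave density,*
$$E_{m,n}[s]\ \ge\ c\,n\sqrt{\ln(m/n)} .$$
3. *For every RSM distribution with support in $\Omega_n$ and $\ln(1/h_0)\le10^{-6}$,*
$$E_{m,n}[s]\ \ge\ c\,n\big/\sqrt{\ln(1/h_0)} .$$

If a bounded support is scaled to have radius exactly $1$, then $h_0\to1$ as $m\to\infty$. So part 3 applies to every such distribution for all large $m$.

### 3.4 Comparison with the Shadow-Vertex Algorithm

We now show that part 1 of Theorem 2 has the correct dependence on $m$ and $z$. The idea of counting shadow edges through their lengths is taken from Kelner and Spielman [10] and Black and Criado [3].

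Let $u$ be uniform on $\omega_n$ and independent of the data. If $X$ is bounded, let $x_0$ maximize $u^Tx$. The SVA then visits the vertices that are optimal for the objectives in the segment $[u,v]$.

If $X$ is unbounded, start at any vertex. By Wendel's formula [14], this happens with probability $2^{1-m}\sum_{k<n}\binom{m-1}k$. Since always $s\le\binom mn$, this case contributes at most $2^{1-m}(em/n)^{2n}\le1$ to $E_{m,n}[s]$ when $m\ge4000n$.

For a set $\Delta$ of $n-1$ indices, let $\Lambda_\Delta$ be the line on which these constraints are active. Let $\alpha_\Delta$ be the normalized solid angle of $\operatorname{cone}(a_i\mid i\in\Delta)$ within its linear hull. An edge on $\Lambda_\Delta$ is used only if $[u,v]$ meets this cone. By rotation invariance, this has conditional probability at most $\alpha_\Delta$. Summing over all vertices and their incident edges, we obtain

$$E_{m,n}[s^{\rm SVA}]\le1+A(m),\qquad A(m):=n\binom mnE\big[\alpha_\Delta\,(1-p(x))^{m-n}\big].$$

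Here $\Delta=\{1,\dots,n-1\}$, and $x$ is the point of $\Lambda_\Delta$ with $a_n^Tx=1$.

Fix $m\ge4000n$ and scale again so that $h_0=1$. We split $A(m)=A^{\rm out}+A^{\rm in}$ according to whether $\|x\|>1$ or $\|x\|\le1$. With $m':=\lceil m/2\rceil$,

$$A^{\rm out}\ \le\ \frac{\binom mn}{\binom{m'}n}(1-p_0)^{m-m'}A(m')\ \le\ 3^ne^{-200n/3}A(m')\ \le\ e^{-60n}A(m'). \tag{19}$$

For $A^{\rm in}$, let $\pi_r$ be the probability that the hyperplane $\{y\mid a^Ty=1\}$ meets a fixed great circle of $r\omega_n$. Put $\beta:=\sup_{0<r\le1}\pi_r/(2r)$.

A hyperplane that meets a chord of $r\omega_n$ of length $\lambda$ also meets the shorter great-circle arc over that chord. This arc has length at most $\pi\lambda/2$. The expected number of intersections with the whole circle is $2\pi_r$, and they are evenly distributed along it. So for $r\le1$ the chord is met with probability at most $\beta\lambda$.

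The function $f(y):=(1-p(y))^{m-n}I(\|y\|\le1)$, where $I$ denotes the indicator, is nonincreasing in $\|y\|$. Its upper level sets on $\Lambda_\Delta$ are therefore chords of this kind. Integration over the levels gives

$$E[f(x)\mid a_1,\dots,a_{n-1}]\ \le\ \beta\int_{\Lambda_\Delta}f(y)\,dy\ \le\ 2\beta\int_{\Lambda_\Delta\cap\Omega_n}(1-p(y))^{m-n+1}\,dy .$$

The last integral is the conditional mean length of $\Lambda_\Delta\cap X\cap\Omega_n$. As $n\binom mn\le m\binom m{n-1}$,

$$A^{\rm in}\ \le\ 2m\beta\;E\Big[\sum_\Delta\alpha_\Delta\operatorname{length}(\Lambda_\Delta\cap X\cap\Omega_n)\Big].$$

For a polytope, the sum of the edge lengths weighted by their external angles is the first intrinsic volume $V_1$. This functional is monotone under inclusion, and $V_1(2\Omega_n)\le2\sqrt{2\pi n}$. Intersect $X$ with a polytope that lies in $2\Omega_n$ and has $\Omega_n$ in its interior. The edges counted above keep their external angles $\alpha_\Delta$. Hence

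$$A^{\rm in}\le4\sqrt{2\pi n}\;m\beta. \tag{20}$$

To evaluate $\beta$ we return to the original scale. The two-dimensional marginal density is proportional to $(1-\|y\|^2)^{(N-3)/2}$. So $P(\|(a^1,a^2)\|\ge h)=(1-h^2)^{(N-1)/2}$, and

$$2\beta=\sup_{h_0\le h\le1}\frac h{h_0}(1-h^2)^{\frac{N-1}2}.$$

This function of $h$ decreases where $Nh^2\ge1$. We have $Nh_0^2\ge1$, since otherwise (16) would give $p_0\ge\frac18(1-\frac1N)^{N/2}\ge\frac1{16}$, whereas $p_0\le\frac1{20}$. By (15), (16) and (17),

$$2\beta=(1-h_0^2)^{\frac{N-1}2}\ \le\ \frac{4p_0(1+\sqrt Nh_0)}{\sqrt{1-h_0^2}}\ \le\ 8p_0\sqrt\gamma\ \le\ 8p_0\sqrt{L(m)} .$$

Together with (19) and (20) this yields

$$A(m)\ \le\ 10^4\,n^{3/2}\sqrt{L(m)}+e^{-60n}A(\lceil m/2\rceil)\qquad\text{for }m\ge4000n .$$

For $n\le m'<4000n$ we have $A(m')\le n\binom{m'}n\le e^{60n}$. The function $L$ is increasing and exceeds $1$ for $m\ge4000n$. Induction now gives $A(m)\le2\cdot10^4\,n^{3/2}\sqrt{L(m)}$ in that range. With (18) we arrive at the counterpart of Theorem 2.

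**Theorem 3**
*Let $n\ge3$, $m\ge4000n$ and $z\ge-1$. For the $z$-distribution and the starting vertex described above,*

$$E_{m,n}[s^{\rm SVA}]\ \le\ C\,m^{1/N}\,n^{3/2}\sqrt{\min\{N,\ln(m/n)\}}$$

*with an absolute constant $C$.*

### 3.5 Concluding Remarks

For the $z$-distributions and $m\ge Cn$, Theorems 2 and 3 determine the best achievable average length of Phase II up to a factor of order $\sqrt n$. On the sphere, the corresponding gap in [7] was of order $n^2$. We do not decide here whether some variant attains our lower bound.

The first part of Theorem 1 also applies to the diameter. If $X$ is bounded, it has two vertices at an obtuse angle, because the origin is an interior point. Under the assumptions of that theorem, its diameter is thus at least $n\sqrt\gamma/2400$ with probability at least $1-e^{-n\sqrt\gamma/200}-e^{-44n}$.

The numerical constants were chosen for easy verification, and the threshold $C$ in Theorem 2 is enormous. The results describe orders of growth and do not predict step counts for problems of practical size. In the excluded range $m<Cn$, the bound (2) is itself at most a constant.
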